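\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,booktabs,fullpage,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Logarithmic Regret in Linear Time for\\ Generalized Linear Prediction with Adversarial Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order online learners attain $\cO(d\log T)$ regret for linear prediction with a smooth, strongly convex loss, using order $d^2$ time and memory per round. Without spectral assumptions, learners that cost $\cO(d)$ were only known to attain $\cO(\sqrt T)$. We close this gap when the features are drawn from an arbitrary unknown bounded distribution and the labels are chosen by an adversary who sees the features but not the learner's coins. Our algorithm stores a constant number of vectors, takes $\cO(d)$ time per round, and has the \emph{minimax optimal} expected regret $\cO(d\log T)$. The bound involves \emph{no condition number} of the data. The algorithm computes data-dependent proximal steps in the background, and these arrive with a long delay. It recovers the entire cost of the delay by regressing on one secret direction, obtained by fitting averaged SGD to pure noise. We also show that momentum beats the $\sqrt T$ rate against fully adaptive labels when the features have bounded leverage.
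\end{abstract}

\section{Introduction}
We consider the online form of generalized linear prediction. In round $t=1,\dots,T$ the learner sees a feature vector $a_t\in\bbR^d$, predicts $\hat y_t\in\bbR$, and then sees a label $b_t$. Its regret against a set $\cX$ of linear predictors is
\begin{equation}
\Reg_T=\sum_{t=1}^T\ell(\hat y_t,b_t)-\min_{x\in\cX}\sum_{t=1}^T\ell(a_t^\top x,b_t).\tag{OGLP}\label{eq:oglp}
\end{equation}
The loss is smooth and strongly convex in its first argument, as in least squares. In this introduction, the features, the comparators and the constants of the loss are all of order one.

The benchmark is set by learners with no computational constraint. The Vovk--Azoury--Warmuth forecaster \citep{vovk,azoury} and Online Newton Step \citep{hazan} have regret $\cO(d\log T)$, which is optimal. Both update a $d\times d$ matrix in every round. Online gradient descent costs only $\cO(d)$ per round, but its guarantee is $\cO(\sqrt T)$ \citep{zinkevich}.

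For i.i.d.\ pairs $(a_t,b_t)$, the matrix is known to be unnecessary. In particular, \citet{chen} reach the optimal statistical rate for this class of losses with $\cO(d)$ work per sample. They take proximal steps in the norm of the feature covariance $\Sigma$, which they access only through fresh samples. As they point out, this access uses no labels. That observation suggests a stronger possibility.
\begin{quote}
\emph{If the preconditioner needs only the features to be random, can a learner with $\cO(d)$ cost match second-order methods with no statistical model for the labels?}
\end{quote}
We prove that it can. The labels may drift, be corrupted, or be computed from the features in order to defeat the learner.

\subsection{Review: Previous Results}
\paragraph{Stochastic Labels.}
For least squares, averaged SGD has excess risk $\cO(d/n)$ after $n$ samples, whatever the spectrum of $\Sigma$ \citep{bach}. Momentum shortens the initial phase \citep{jain}, and \citet{chen} extend this acceleration to non-quadratic losses and misspecified models. These results concern a fixed population objective and give no regret bound for adversarial labels.

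\paragraph{Adversarial Labels.}
Gradient descent has logarithmic regret on semi-adversarial data, with a constant that grows with the conditioning of the problem \citep{garber}. Sketched Newton methods reduce the cost of the matrix, but pay for the part of the spectrum that they discard \citep{luo}. Matrix-free preconditioning recovers full-matrix bounds on favorable sequences \citep{cutkosky}. We know of no earlier learner with $\cO(d)$ cost and $o(\sqrt T)$ regret uniformly over bounded feature distributions.

\subsection{Our Results and Implications}
Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:log}) is a learner with $\cO(d)$ time and memory per round and
\[
\E\,\Reg_T=\cO(d\log T)\qquad(T\ge d).
\]
The covariance is unknown and may be singular or arbitrarily ill-conditioned. Beyond boundedness, no moment condition is needed. Table~\ref{tab:rates} compares the guarantees.

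\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Method & Features & Labels & Cost per round & Regret\\
\midrule
Online gradient descent & arbitrary & adaptive & $\cO(d)$ & $\cO(\sqrt T)$\\
Online Newton Step & arbitrary & adaptive & $\Omega(d^2)$ & $\cO(d\log T)$\\
Corollary~\ref{cor:log} & i.i.d. & oblivious & $\cO(d)$ & $\cO(d\log T)$\\
Theorem~\ref{thm:adaptive} & i.i.d. & adaptive & $\cO(d)$ & $\tilde\cO(\tilde\kappa+(\tilde\kappa T)^{1/3})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for \eqref{eq:oglp}. The last two hold in expectation, and $\tilde\kappa$ bounds the leverage of the features. Oblivious labels may depend on the features but not on the learner's coins.}
\label{tab:rates}
\end{table}

The obstacle is delay. A streaming solver needs about $\tau$ samples to invert $\Sigma$ on eigenvalues above $1/\tau$, and ignoring the smaller eigenvalues costs about $T/\tau$. While the solver runs, a gradient sum $g$ accumulates. Responding to it late, at time $t$, costs about $\|g\|_{\Sigma^{-1}}^2/t$. With i.i.d.\ labels the terms of $g$ nearly cancel, so long blocks are harmless. An adversary can align them, and the delay then costs about $\tau$ in total. Balancing $\tau$ against $T/\tau$ gives $\sqrt T$ again.

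We remove the cost of the delay instead. A large $g$ means that the residuals in the block are linearly predictable. The learner cannot find the predicting direction in time. However, a random direction with covariance close to $\Sigma^{-1}$ captures a $1/d$ fraction of the available gain, and it can be prepared before the block begins. One-dimensional regression on this direction earns about $\|g\|_{\Sigma^{-1}}^2/(d\tau)$, at a cost of $\cO(1)$ per block. This repays the delay even for blocks of length of order $t/d$. There are only $\cO(d\log T)$ such blocks.

Section~\ref{sec:ext} gives three further results. The first treats losses that are not strongly convex. The second is a bound in probability for labels that may depend on future features. The third is the $T^{1/3}$ bound for adaptive labels.

\paragraph{Notations.}
We write $\|x\|_A^2=x^\top Ax$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $A^\dagger$ is the pseudoinverse. The symbol $\lesssim$ hides universal constants, and $\tilde\cO$ also hides logarithms. Time and memory count operations on real numbers and stored real numbers. A Gaussian draw or an evaluation of $\ell'$ is one operation.

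\section{Related Work}
\paragraph{Stochastic Features and Implicit Preconditioning.}
Learning with i.i.d.\ features and adversarial labels was studied by \citet{lazaric}, and with an optimization oracle by \citet{wu}. Fresh samples are used to apply an inverse matrix in \citet{agarwal} and \citet{neu}. For recent instance-optimal results with i.i.d.\ data, see \citet{jiang}. Our proximal step is that of \citet{chen}, applied to the gradient sum of a completed block. Our solver and its energy function are adapted from \citet{jain}.

\paragraph{Randomization and Memory.}
Generating a Gaussian vector by solving a perturbed regression problem is a known device \citep{papandreou,osband}. Our contribution is to use one such vector to cancel the regret caused by delayed updates. Memory limits are known to slow down regression and convex optimization \citep{sharan,blanchard,menart}. For prediction with expert advice, they also separate oblivious from adaptive adversaries \citep{peng}.

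\section{Problem Setup}
Let $T\ge2$. Let $(\cF_t)$ be a filtration such that $(a_t,b_t)$ is $\cF_t$-measurable, and write $\ell_t(y)=\ell(y,b_t)$.

\subsection{Assumptions}
\begin{assumption}[Curvature of the Loss]\label{as:loss}
Each $\ell(\cdot,b)$ is $L_\ell$-smooth and $\mu_\ell$-strongly convex, where $L_\ell>0$ and $0\le\mu_\ell\le L_\ell$. If $\mu_\ell>0$, we set $\alpha=L_\ell/\mu_\ell$.
\end{assumption}

\begin{assumption}[Stochastic Features]\label{as:features}
We have $\|a_t\|\le R$ and $\E[a_ta_t^\top\mid\cF_{t-1}]=\Sigma$ for a fixed unknown matrix $\Sigma\succeq0$.
\end{assumption}

This holds when each $a_t$ is a fresh draw from a fixed distribution on the ball of radius $R$. It also allows the distribution to change adaptively, provided that its second moment stays fixed.

\begin{assumption}[Private Randomness]\label{as:coins}
The learner's random draws are independent of $\cF_T$.
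\end{assumption}

Thus $b_t$ may be any randomized function of $a_1,\dots,a_t$ and the earlier labels, designed with full knowledge of the algorithm.

\subsection{Summary of Problem-Dependent Quantities}
The comparator set $\cX$ is fixed, nonempty and compact. Let $D,M,G>0$ satisfy
\[
\|x\|\le D,\qquad \|x\|_\Sigma\le M\le RD,\qquad |\ell_t'(a_t^\top x)|\le G\qquad\text{for all $x\in\cX$ and all $t$}.
\]
The learner knows $T,R,D,\mu_\ell$ and $L_\ell$. The target is the second-order rate $(G^2/\mu_\ell)\,d\log T$.

\begin{remark}
For a convex smooth loss, strong convexity is needed only on $[-RD,RD]$. Adding $\frac{\mu_\ell}2(|y|-RD)_+^2$ makes the loss strongly convex everywhere and at most doubles $L_\ell$. It leaves the loss of each comparator unchanged and can only increase that of the learner. Logistic regression on a ball is therefore included.
\end{remark}

\section{Probe-Corrected Data-Dependent Algorithm}
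Algorithm~\ref{alg:pcda} divides the rounds into consecutive blocks $I_0,\dots,I_K$ of lengths $\tau_0,\dots,\tau_K$. Block $k$ has a base predictor $x_k$, a secret direction $w_k$ called the \emph{probe}, and a preconditioner
\[
N_k=\nu_k\Sigma+\Lambda I,
\]
which is never formed.

\begin{algorithm}[t]
\caption{\textbf{P}robe-\textbf{C}orrected \textbf{D}ata-Dependent \textbf{A}lgorithm (PCDA)}\label{alg:pcda}
\begin{algorithmic}
\Require Block lengths $\tau_k$, weights $\nu_k$, and parameters $\Lambda,\rho,Z,h$
\State $x_1\gets0$, $x_2\gets0$
\State During $I_0$, predict $0$ and run \textsc{Probe} to obtain $w_1$
\For{$k=1,\dots,K$}
\State $g_k\gets0$, $c\gets0$, $S\gets0$
\For{$t\in I_k$}
\State Receive $a_t$ and pass it to the inner loops
\State $S\gets S+(a_t^\top w_k)^2$, \quad $z_t\gets a_t^\top w_k\cdot\ind\{S\le Z\}$
\State Predict $\hat y_t=a_t^\top x_k+cz_t$ and receive $b_t$
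\State $r_t\gets\ell_t'(a_t^\top x_k)$ \Comment{Derivative at the base prediction}
\State $g_k\gets g_k+r_ta_t$, \quad $c\gets c-hz_t(r_t+L_\ell z_tc)$
\EndFor
\State If $k<K$, let $w_{k+1}$ be the output of \textsc{Probe} on $I_k$
\If{$2\le k<K$}
\State Let $\hat u_{k-1}$ be the output of \textsc{Solve}$(g_{k-1},\nu_{k-1})$ on $I_k$
\State $x_{k+1}\gets x_{k-1}-\hat u_{k-1}$; if $\|x_{k+1}\|>2TD$, reset it to $0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Inner Loops: Label-Free Solver and Probe}
Both inner loops read the features of one block, denoted here by $a_1,\dots,a_n$. Neither reads a label.

\textsc{Solve}$(g,\nu)$ approximates $(\nu\Sigma+\Lambda I)^{-1}g$. It has a parameter $\chi\ge1$. Put
\[
\varkappa=1+\frac{\nu R^2}{\Lambda},\qquad \eta=\frac1{4\Lambda\varkappa},\qquad \theta=\frac1{4\sqrt{\varkappa\chi}},\qquad m=\lfloor n/2\rfloor .
\]
Starting from $p_0=q_0=0$, it computes, for $s=1,\dots,2m$,
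\begin{equation}\label{eq:solve}
\begin{aligned}
y_s&=\frac{p_{s-1}+\theta q_{s-1}}{1+\theta},& f_s&=(\nu a_sa_s^\top+\Lambda I)y_s-g,\\
p_s&=y_s-\eta f_s,& q_s&=(1-\theta)q_{s-1}+\theta y_s-\frac\theta\Lambda f_s,
\end{aligned}
\end{equation}
and returns $\hat u=\frac1m\sum_{s=m+1}^{2m}y_s$. We take $\chi=\varkappa$ except in Theorem~\ref{thm:adaptive}.

\textsc{Probe} is averaged SGD with a random start and random labels. It draws $v_0\sim\cN(0,I/\rho)$ and independent $\zeta_s\sim\cN(0,1)$, and computes
\begin{equation}\label{eq:probe}
v_s=v_{s-1}-\frac1\rho(a_s^\top v_{s-1}-\zeta_s)a_s,\qquad w=\frac1n\sum_{s=0}^{n-1}v_s .
\end{equation}

\subsection{Outer Loop: Delayed Proximal Steps with a Scalar Correction}
The gradient sum of block $k$ is preconditioned during block $k+1$ and used in block $k+2$. Odd and even blocks therefore run separate copies of the base learner, a standard treatment of delay \citep{weinberger}. Within a block, only the scalar $c$ reacts to the labels.

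The derivative $r_t$ is evaluated at the base prediction, not at $\hat y_t$. As a result, all $x_k$ and $g_k$ are functions of the data alone. This is what makes the expected gain of the probe computable.

\section{Regret Bound and Algorithmic Complexity}
\paragraph{Hyperparameter Choice.}
We make no attempt to optimize constants. Let
\begin{equation}\label{eq:params}
\begin{gathered}
\iota=\lceil10\ln(2dT)\rceil,\qquad \rho=40\iota R^2,\qquad \beta=2\cdot10^6L_\ell d,\\
\Lambda=\beta\rho,\qquad Z=720d,\qquad h=\frac1{8L_\ell Z}.
\end{gathered}
\end{equation}
Given an integer $\tau\ge20\iota$, set $\tau_0=\tau$ and $\nu_{-1}=\nu_0=\beta\tau$. For $k\ge1$, set
\begin{equation}\label{eq:schedule}
\tau_k=\lfloor\nu_{k-2}/\beta\rfloor,\qquad \nu_k=\nu_{k-2}+\mu_\ell\tau_k/8 .
\end{equation}
The last block is cut at round $T$, and $\tau_K$ and $\nu_K$ refer to the shortened block.

\begin{theorem}\label{thm:main}
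Under Assumptions~\ref{as:loss}--\ref{as:coins}, Algorithm~\ref{alg:pcda} with \eqref{eq:params} and \eqref{eq:schedule} uses $\cO(d)$ memory and $\cO(d)$ time in every round, and
\[
\E\,\Reg_T\lesssim\sum_{t=1}^T\frac{G^2d}{L_\ell d\tau+\mu_\ell t}+\tau\Big(\frac{G^2}{L_\ell}+L_\ell dM^2\Big)+L_\ell R^2D^2\,d\log(2dT).
\]
\end{theorem}

Taking $\tau=20\iota$ gives the following.

\begin{corollary}[Logarithmic Regret]\label{cor:log}
If also $\mu_\ell>0$ and $T\ge d$, then
\[
\E\,\Reg_T\lesssim\underbrace{\frac{G^2}{\mu_\ell}\,d\log T}_{\text{Statistical term}}+\underbrace{\vphantom{\frac{G^2}{\mu_\ell}}L_\ell R^2D^2\,d\log T}_{\text{Optimization term}}.
\]
\end{corollary}

\paragraph{Statistical Term.}
This is the rate of second-order methods. Here it arises as a cost of order $G^2/L_\ell$ in each of $\cO(\alpha d\log T)$ blocks. For least squares on the unit ball and $T\ge d^3$, every learner has regret $\Omega(d\log T)$, even with unlimited memory and i.i.d.\ labels (Appendix~\ref{app:lower}).

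\paragraph{Optimization Term.}
This is the cost $\Lambda D^2$ of the ridge that lets the inner loops finish within a block. It contains no eigenvalue of $\Sigma$. For the loss $\frac12(y-b)^2$ with $|b|\le B$ and $\cX$ the ball of radius $D$, we may take $G=B+RD$. The statistical term then absorbs the optimization term, and the regret is $\cO((B+RD)^2d\log T)$.

\section{Proof Sketch}
Let $V_k=\sum_{t\in I_k}a_ta_t^\top$. The proof turns on the \emph{delay cost}
\[
\Gamma=\sum_{k=1}^K\|g_k\|_{N_k^{-1}}^2 ,
\]
which may grow linearly in $T$. We show that it cancels.

\subsection{Part I: Analysis of Inner Loops}
The solver only needs to be nearly unbiased and to have constant relative mean-square error (Lemma~\ref{lem:solve}).

The probe needs more, since the adversary has seen the features that produced it. Its covariance $P$, given those features, must be large in every direction. This follows from the Gauss--Markov argument. If \eqref{eq:probe} is started at $x$ with labels $a_s^\top x$, it never moves. It is therefore a linear unbiased estimator, and its covariance is at least that of least squares. In the other direction, averaged SGD is efficient up to a constant, which bounds the trace of $P(n\Sigma+\rho I)$ by $\cO(d)$ (Lemma~\ref{lem:probe}).

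\subsection{Part II: Analysis of Outer Loop}
The base predictions have expected regret at most $\cO(\nu_0M^2+\Lambda D^2)+8\,\E\Gamma$, with half of the curvature of the loss left unused (Lemma~\ref{lem:base}). In block $k$, the scalar correction lowers the loss by $\frac h4(w_k^\top g_k)^2$ unless the budget $Z$ is exceeded. It costs $G^2/(4L_\ell)$ plus the unused curvature (Lemma~\ref{lem:scalar}). The two bounds on $P$ imply that its expected gain is at least $8\|g_k\|^2_{N_k^{-1}}$ (Lemma~\ref{lem:gain}). Summing over the blocks cancels $\Gamma$.

\section{Extensions and Discussions}\label{sec:ext}
\subsection{Weakly Convex Case}
Without strong convexity, the leading term is still invariant under linear changes of the features.

\begin{corollary}
Let Assumptions~\ref{as:loss}--\ref{as:coins} hold with $\mu_\ell=0$. Enlarge $L_\ell$ if needed so that $G\le L_\ell M\sqrt d$. With $\tau=20\iota+\lceil\frac{G}{L_\ell M}\sqrt{T/d}\,\rceil$,
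\[
\E\,\Reg_T\lesssim GM\sqrt{dT}+L_\ell R^2D^2\,d\log(2dT).
\]
\end{corollary}

This follows by substitution in Theorem~\ref{thm:main}. The leading term improves on the bound $GRD\sqrt T$ of gradient descent when $M\sqrt d\ll RD$.

\subsection{Labels Chosen in Hindsight}
A single probe can be unlucky, so Theorem~\ref{thm:main} controls only the expectation. With logarithmically many probes, the regret is polylogarithmic in $T$ with any fixed confidence. The labels may even depend on future features. The price is a worse dependence on $d$ and $\alpha$.

\begin{theorem}\label{thm:hindsight}
Let Assumptions~\ref{as:loss} and \ref{as:features} hold with $\mu_\ell>0$, and let $\delta\in(0,1)$. A variant of PCDA with time and memory $\cO(d\log(\alpha d\iota/\delta))$ per round has the following property. With probability at least $1-\delta$ over the features, for every label sequence obeying the bound $G$,
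\[
\Reg_T\lesssim\frac{\alpha^3d^5\log^4(2dT)}{\delta}\Big(\frac{G^2}{L_\ell}+L_\ell R^2D^2\Big)
\]
with probability at least $1-\delta$ over the learner's coins.
\end{theorem}

\subsection{Momentum against Adaptive Labels}
An adversary who sees the predictions can reconstruct the probe. In that case we drop the probe and use momentum to shorten the delay.

\begin{theorem}\label{thm:adaptive}
Let Assumptions~\ref{as:loss} and \ref{as:features} hold with $\mu_\ell>0$. Suppose that $\|a_t\|^2_{\Sigma^\dagger}\le\tilde\kappa$ for a known $\tilde\kappa\ge1$. A deterministic variant of PCDA with $\cO(d)$ time and memory per round satisfies
\[
\E\,\Reg_T\lesssim\Big(\frac{G^2}{\mu_\ell}+L_\ell R^2D^2\Big)\big(\tilde\kappa+(\tilde\kappa T)^{1/3}\big)\log^2(2dT),
\]
even if $b_t$ is chosen after seeing $\hat y_t$.
\end{theorem}

\subsection{Limitations}
We do not prove that private randomness is necessary, or that the exponent $1/3$ is optimal for adaptive labels. Our bounds are polynomial in $D$, whereas the Vovk--Azoury--Warmuth bound can be made logarithmic in $D$. They also use a uniform bound $G$, so for i.i.d.\ labels they do not replace the localized risk bound of \citet{chen}.

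\appendix

\section{Organization and Preliminaries}
Appendix~\ref{app:inner} analyzes the inner loops, and Appendix~\ref{app:outer} proves Theorem~\ref{thm:main}. Appendix~\ref{app:lower} recalls the lower bound. Appendix~\ref{app:ext} proves Theorems~\ref{thm:hindsight} and \ref{thm:adaptive}. Throughout, we use $\iota\ge14$, $e^{-\iota}\le(2dT)^{-10}$ and $\tr\Sigma\le R^2$.

\begin{lemma}[Concentration]\label{lem:conc}
Fix a set of $n$ rounds and let $V$ be the sum of $a_ta_t^\top$ over it. Each of the inequalities
\[
\tfrac n2\Sigma-\rho I\preceq V,\qquad V\preceq2n\Sigma+\rho I
\]
fails with probability at most $e^{-\iota}$.
\end{lemma}
\begin{proof}
The matrix $X_t=a_ta_t^\top/R^2$ has spectrum in $[0,1]$, so $e^{sX_t}\preceq I+(e^s-1)X_t$ for real $s$. Hence $\log\E[e^{sX_t}\mid\cF_{t-1}]\preceq(e^s-1)\Sigma/R^2$. For a fixed symmetric $B$ and a random symmetric $X$, we have $\E\tr\exp(B+X)\le\tr\exp(B+\log\E e^X)$ \citep[Corollary~3.3]{tropp}. Applying this conditionally, one round at a time, gives
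\[
\E\tr\exp\big((sV-(e^s-1)n\Sigma)/R^2\big)\le d .
\]
Take $s=\pm1$. Markov's inequality bounds each failure probability by $de^{-\rho/R^2}\le e^{-\iota}$.
\end{proof}

\begin{lemma}[Block Schedule]\label{lem:schedule}
Under \eqref{eq:schedule}, we have $\tau_k\le2\tau_{k-1}$ and $\nu_k\ge\beta\max\{\tau_{k-1},\tau_k\}$ for $1\le k\le K$. For $1\le k<K$, we also have $\tau_k\ge\tau_{k-1}$ and $\nu_k\le2\beta\tau_k$. Finally,
\[
K\le1+\sum_{t=1}^T\frac{2\beta}{\beta\tau+\mu_\ell t/24}.
\]
\end{lemma}
\begin{proof}
Before the last block is cut, $\tau_0=\tau_1$, $\tau_{2i-1}=\tau_{2i}$, and the lengths are nondecreasing. Moreover,
\[
\beta\tau_k\le\nu_{k-2}\le\nu_k\le\beta(\tau_k+1)+L_\ell\tau_k/8\le2\beta\tau_k ,
\]
so $\tau_{k+1}\le\tau_{k+2}\le2\tau_k$. Cutting the last block preserves the first two claims, because $\nu_K\ge\nu_{K-2}$.

Let $1\le k<K$ and $t\in I_k$. Then $t$ is at most three times the sum of the $\tau_j$ with $1\le j\le k$ and $j\equiv k\pmod 2$. Thus $\nu_k\ge\beta\tau+\mu_\ell t/24$. Now sum $1\le\sum_{t\in I_k}2\beta/\nu_k$ over these $k$.
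\end{proof}

\section{Part I: Analysis of Inner Loops}\label{app:inner}
In this appendix the features of one block are numbered $a_1,\dots,a_n$, where $n\le T$. We condition on the data before the block, and $\E_{s-1}$ also conditions on its first $s-1$ rounds.

\subsection{Bias and Variance of the Solver}
Let $N=\nu\Sigma+\Lambda I$ and $\hat N_s=\nu a_sa_s^\top+\Lambda I$. Call $\chi\ge1$ \emph{admissible} if $\E_{s-1}[\hat N_sN^{-1}\hat N_s]\preceq\chi N$ for all $s$. Since $N\succeq\Lambda I$ and $\hat N_s^2\preceq\Lambda\varkappa\hat N_s$, the choice $\chi=\varkappa$ is always admissible.

\begin{lemma}\label{lem:solve}
Let $\chi$ be admissible and let $n\ge10\iota\sqrt{\varkappa\chi}$. Let $g$ be known before the block, and put $u=N^{-1}g$. Then $\varkappa\le T^2$, and
\[
\E\|\hat u-u\|_N^2\le2\|g\|_{N^{-1}}^2,\qquad \|\E\hat u-u\|_N\le\tfrac1{10}T^{-4}\|g\|_{N^{-1}} .
\]
Moreover, $\hat u$ is linear in $g$, and $\E\hat u$ depends on the past only through $g$.
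\end{lemma}
\begin{proof}
The bound on $n$ gives $\varkappa\le T^2$ and $\theta m\ge\iota$. Subtract $u$ from $p_s,q_s,y_s$ and keep the same letters. The recursion \eqref{eq:solve} is unchanged, except that now $f_s=\hat N_sy_s+(\hat N_s-N)u$. Define
\[
\Phi_s=\|p_s\|^2+\Lambda\|q_s\|_{N^{-1}}^2,\qquad \bar q=(1-\theta)q_{s-1}+\theta y_s .
\]
Since $\E_{s-1}f_s=Ny_s$,
\[
\E_{s-1}\Phi_s=\|y_s\|^2+\Lambda\|\bar q\|_{N^{-1}}^2-2\theta\langle\bar q,y_s\rangle-2\eta\|y_s\|_N^2+\E_{s-1}\Big[\eta^2\|f_s\|^2+\frac{\theta^2}\Lambda\|f_s\|_{N^{-1}}^2\Big].
\]
Convexity and the identity $\theta\bar q=y_s-(1-\theta)p_{s-1}$ give
\begin{align*}
\Lambda\|\bar q\|_{N^{-1}}^2&\le(1-\theta)\Lambda\|q_{s-1}\|_{N^{-1}}^2+\theta\|y_s\|^2,\\
-2\theta\langle\bar q,y_s\rangle&\le(1-\theta)\|p_{s-1}\|^2-(1+\theta)\|y_s\|^2 .
\end{align*}
Put $\sigma^2=\|y_s\|_N^2+\|u\|_N^2$. Then $\E_{s-1}\|f_s\|^2\le2\Lambda\varkappa\sigma^2$ and $\E_{s-1}\|f_s\|^2_{N^{-1}}\le2\chi\sigma^2$. By the choice of $\eta$ and $\theta$, the two noise terms contribute at most $\eta\sigma^2/2$ each. Therefore
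\begin{equation}\label{eq:energy}
\E_{s-1}\Phi_s\le(1-\theta)\Phi_{s-1}-\eta\|y_s\|_N^2+\eta\|u\|_N^2 .
\end{equation}
We have $\Phi_0\le2\|u\|^2\le8\varkappa\eta\|u\|_N^2$, so $\E\Phi_m\le(8\varkappa e^{-\iota}+1/\theta)\eta\|u\|_N^2$. Sum \eqref{eq:energy} over $m<s\le2m$ and apply Jensen's inequality:
\[
\E\|\hat u-u\|_N^2\le\|u\|_N^2+\frac{\E\Phi_m}{\eta m}\le2\|u\|_N^2 .
\]

The means of the iterates follow the deterministic recursion in which $\hat N_s$ is replaced by $N$. That recursion satisfies \eqref{eq:energy} without its last term. The same summation gives
\[
\|\E\hat u-u\|_N^2\le8\varkappa e^{-\iota}\|u\|_N^2\le\tfrac1{100}T^{-8}\|u\|_N^2 .
\]
Finally, $\|u\|_N=\|g\|_{N^{-1}}$, and linearity in $g$ is clear from \eqref{eq:solve}.
\end{proof}

\subsection{Covariance of the Probe}
\begin{lemma}\label{lem:probe}
Let $V=\sum_{s=1}^na_sa_s^\top$ and $A=n\Sigma+\rho I$. Given the features, the output of \textsc{Probe} has law $\cN(0,P)$, where
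\[
P\succeq(V+\rho I)^{-1}.
\]
With probability at least $1-3e^{-\iota}$ over the features, $P\succeq\frac12A^{-1}$ and $\tr(PA)\le30d$.
\end{lemma}
\begin{proof}
The vector $\omega=(\sqrt\rho\,v_0,\zeta_1,\dots,\zeta_n)$ is standard Gaussian in $\bbR^{d+n}$. Write $v_s=W_s\omega$ and $w=\bar W\omega$. With $e_i$ denoting the coordinate vectors,
\[
W_0=\rho^{-1/2}[\,I\ \ 0\,],\qquad W_s=\Big(I-\frac{a_sa_s^\top}\rho\Big)W_{s-1}+\frac{a_se_{d+s}^\top}\rho,\qquad P=\bar W\bar W^\top .
\]

\emph{Lower bound.} Define the linear map $Ux=(\sqrt\rho\,x,a_1^\top x,\dots,a_n^\top x)$. If $\omega=Ux$, every $v_s$ equals $x$. Hence $\bar WU=I$. Since $U(U^\top U)^{-1}U^\top$ is an orthogonal projection,
\[
P\succeq\bar WU(U^\top U)^{-1}U^\top\bar W^\top=(U^\top U)^{-1}=(V+\rho I)^{-1}.
\]
By Lemma~\ref{lem:conc}, $V+\rho I\preceq2A$ except with probability $e^{-\iota}$.

\emph{Trace bound.} Column $d+s$ of $W_{s-1}$ is zero. So if $W_{s-1}W_{s-1}^\top\preceq I/\rho$, then
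\[
W_sW_s^\top\preceq\frac1\rho\Big(I-\frac{a_sa_s^\top}\rho\Big)^2+\frac{a_sa_s^\top}{\rho^2}\preceq\frac I\rho ,
\]
because $\|a_s\|^2\le\rho$. By induction, $\|W_s\|\le\rho^{-1/2}$ for every $s$. Summing the recursion, as in \citet{polyak}, gives
\[
A^{1/2}\bar W=\rho A^{-1/2}(\bar W+W_0-W_n)+A^{-1/2}\sum_{s=1}^na_se_{d+s}^\top-\sum_{s=1}^nX_s,
\]
where $X_s=A^{-1/2}(a_sa_s^\top-\Sigma)W_{s-1}$. The first term has Frobenius norm at most $3\sqrt d$. The second has Frobenius norm $\sqrt{\tr(A^{-1}V)}$, which is at most $\sqrt{2d}$ when $V\preceq2A$.

The $X_s$ are martingale differences, and
\[
\|X_s\|_F\le\frac{2R^2}\rho=\frac1{20\iota},\qquad \sum_{s=1}^n\E_{s-1}\|X_s\|_F^2\le\frac{nR^2}\rho\tr(A^{-1}\Sigma)\le\frac d{40\iota}.
\]
Consider a Hilbert-space martingale started at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$. Its norm exceeds $r$ with probability at most $2\exp(-r^2/(2\sigma^2+2br/3))$. This is the Bernstein form of \citet[Theorem~3.4]{pinelis}. Hence $\|\sum_sX_s\|_F\le\sqrt d$ except with probability $2e^{-\iota}$. On the two good events,
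\[
\tr(PA)=\|A^{1/2}\bar W\|_F^2\le(4+\sqrt2)^2d\le30d.\qedhere
\]
\end{proof}

\section{Part II: Analysis of Outer Loop}\label{app:outer}
For $t\in I_k$ with $k\ge1$, define the Bregman divergence
\[
\Delta_t(x)=\ell_t(a_t^\top x)-\ell_t(a_t^\top x_k)-r_ta_t^\top(x-x_k).
\]
Smoothness and convexity give $(r_t-\ell_t'(a_t^\top x))^2\le2L_\ell\Delta_t(x)$. Together with strong convexity, this shows that for $x\in\cX$,
\begin{equation}\label{eq:bregman}
\Delta_t(x)\ge\frac{\mu_\ell}2\big(a_t^\top(x-x_k)\big)^2,\qquad r_t^2\le2G^2+4L_\ell\Delta_t(x).
\end{equation}
The regret of the base predictions, with half of the curvature held in reserve, is
\[
\cB(x)=\sum_{k=1}^K\sum_{t\in I_k}\Big[\ell_t(a_t^\top x_k)-\ell_t(a_t^\top x)+\tfrac12\Delta_t(x)\Big].
\]

Let $\cB_0=\max_{x\in\cX}\sum_{t\in I_0}[\ell_t(0)-\ell_t(a_t^\top x)]$ be the regret in the initial block. By smoothness, each summand is at most $G^2/(2L_\ell)+L_\ell(a_t^\top x)^2$. Using Lemma~\ref{lem:conc} for the second bound, we obtain
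\begin{equation}\label{eq:first}
\cB_0\le\tau_0\Big(\frac{G^2}{2L_\ell}+L_\ell R^2D^2\Big),\qquad \E\cB_0\le\frac{\tau_0G^2}{2L_\ell}+2L_\ell(\tau_0M^2+\rho D^2).
\end{equation}

\subsection{Regret of the Base Predictions}
\begin{lemma}\label{lem:base}
Let Assumptions~\ref{as:loss} and \ref{as:features} hold. Take any deterministic block lengths, with $\nu_{-1}=\nu_0>0$ and $\nu_k=\nu_{k-2}+\mu_\ell\tau_k/8$. Suppose that $\nu_k\ge8L_\ell\tau_k$, that $\Lambda\ge L_\ell\rho$, and that each call to \textsc{Solve} meets the hypotheses of Lemma~\ref{lem:solve}. Then
\[
\E\max_{x\in\cX}\cB(x)\le2\nu_0M^2+3\Lambda D^2+8\,\E\Gamma .
\]
\end{lemma}
\begin{proof}
The updates from blocks $K-1$ and $K$ are never used. For those blocks, define $\hat u_k=N_k^{-1}g_k$ and $x_{k+2}=x_k-\hat u_k$. For all $k$, let $\xi_k=g_k-N_k\hat u_k$.

\emph{Step 1: a pathwise inequality.} A reset does not increase the $N_k$-distance to any $x\in\cX$. Indeed, if $\|x'\|>2TD$, then $\varkappa\le T^2$ gives
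\[
\|x'-x\|_{N_k}^2\ge\Lambda T^2D^2\ge\|x\|_{N_k}^2 .
\]
Consequently,
\[
\langle N_k\hat u_k,x_k-x\rangle\le\tfrac12\|x_k-x\|_{N_k}^2-\tfrac12\|x_{k+2}-x\|_{N_k}^2+\tfrac12\|\hat u_k\|_{N_k}^2 .
\]
By \eqref{eq:bregman}, block $k$ contributes at most $\langle g_k,x_k-x\rangle-\frac{\mu_\ell}4\|x_k-x\|_{V_k}^2$ to $\cB(x)$. Telescope over the odd and the even blocks separately, using $N_k-N_{k-2}=\mu_\ell\tau_k\Sigma/8$. This yields
\begin{equation}\label{eq:pathwise}
\cB(x)\le\|x\|_{N_0}^2+\frac12\sum_{k=1}^K\|\hat u_k\|_{N_k}^2-\sum_{k=1}^K\phi_k(x),
\end{equation}
where
\[
\phi_k(x)=\frac{\mu_\ell}4(x-x_k)^\top\Big(V_k-\frac{\tau_k}4\Sigma\Big)(x-x_k)+\langle\xi_k,x-x_k\rangle .
\]

\emph{Step 2: a predictable comparator.} The best $x$ depends on all the data, so we cannot simply average $\phi_k(x)$. We use an auxiliary sequence, in the spirit of \citet{nemirovski}. Put
\[
\Psi_{-1}(x)=\Psi_0(x)=\tfrac12\|x\|^2_{N_0},\qquad \Psi_k=\Psi_{k-2}+\phi_k,\qquad \Psi_k^*=\min_{\|x\|\le D}\Psi_k(x).
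\]
Let $x_k'$ be a measurably chosen point attaining $\Psi^*_{k-2}$. Both $x_k'$ and $x_k$ are determined before block $k$.

Let $n$ be the total length of the blocks $k,k-2,\dots$ of positive index, and let $V$ be the sum of their matrices $V_j$. Then
\[
\nabla^2\Psi_k=N_k+\frac{\mu_\ell}2\Big(V-\frac n2\Sigma\Big).
\]
Let $\ind_k$ indicate that the first inequality of Lemma~\ref{lem:conc} fails for $V$. Since $\mu_\ell\rho\le\Lambda$, we always have $\nabla^2\Psi_k\succeq\frac12N_k-\ind_kT\Lambda I$.

Expand the quadratic $\Psi_k$ around $x_k'$. By first-order optimality, $\langle\nabla\Psi_{k-2}(x_k'),x-x_k'\rangle\ge0$ whenever $\|x\|\le D$. Completing the square gives
\begin{equation}\label{eq:ghost}
\Psi_k^*-\Psi_{k-2}^*\ge\phi_k(x_k')-\|\nabla\phi_k(x_k')\|_{N_k^{-1}}^2-2\,\ind_kT\Lambda D^2 .
\end{equation}

\emph{Step 3: expectations.} Write $v=x_k'-x_k$, and let $\E'$ condition on the data before block $k$. The quadratic part of $\phi_k(x_k')$ has conditional mean $\frac3{16}\mu_\ell\tau_k\|v\|_\Sigma^2$. Martingale differences are orthogonal, so
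\[
\E'\Big\|\Big(V_k-\frac{\tau_k}4\Sigma\Big)v\Big\|_{N_k^{-1}}^2\le\Big(\frac{\tau_k^2}{\nu_k}+\frac{\tau_kR^2}\Lambda\Big)\|v\|_\Sigma^2\le\frac{\tau_k}{4L_\ell}\|v\|_\Sigma^2 .
\]
The vector $g_k$ is known before the solver reads block $k+1$. Hence Lemma~\ref{lem:solve} applies to $\xi_k$, and
\[
\E'\|\nabla\phi_k(x_k')\|_{N_k^{-1}}^2\le\frac{\mu_\ell\tau_k}8\|v\|_\Sigma^2+4\,\E'\|g_k\|_{N_k^{-1}}^2 .
\]
If $k\le K-2$, then $\|v\|_{N_k}\le3T^2\sqrt\Lambda D$. Otherwise $\xi_k=0$. In both cases the bias bound gives
\[
|\E'\langle\xi_k,v\rangle|\le\tfrac12\E'\|g_k\|_{N_k^{-1}}^2+\tfrac1{20}T^{-4}\Lambda D^2 .
\]
Insert these bounds in \eqref{eq:ghost}. The terms in $\|v\|_\Sigma^2$ have a nonnegative sum, and $\E\ind_k\le e^{-\iota}$. Therefore
\[
\E[\Psi_k^*-\Psi_{k-2}^*]\ge-\tfrac92\,\E\|g_k\|_{N_k^{-1}}^2-\Lambda D^2/T .
\]
Since $\Psi_{-1}^*=\Psi_0^*=0$, summing gives $\E[\Psi^*_{K-1}+\Psi^*_K]\ge-\frac92\E\Gamma-\Lambda D^2$.

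For every $x\in\cX$, we have $-\sum_k\phi_k(x)\le\|x\|^2_{N_0}-\Psi^*_{K-1}-\Psi^*_K$. Lemma~\ref{lem:solve} also gives $\frac12\sum_k\E\|\hat u_k\|_{N_k}^2\le3\,\E\Gamma$. Substituting in \eqref{eq:pathwise} proves the lemma.
\end{proof}

\subsection{Gain of the Scalar Correction}
Define the gain of block $k$ by
\[
Y_k=\frac h4(w_k^\top g_k)^2\,\ind\{\|w_k\|_{V_k}^2\le Z\}.
\]

\begin{lemma}\label{lem:scalar}
For every realization, every $k\ge1$ and every $x\in\cX$,
\[
\sum_{t\in I_k}\big[\ell_t(\hat y_t)-\ell_t(a_t^\top x_k)\big]\le-Y_k+\frac{G^2}{4L_\ell}+\frac12\sum_{t\in I_k}\Delta_t(x).
\]
\end{lemma}
\begin{proof}
Let $c_t$ be the coefficient used in round $t$, let $c_{t+1}$ be its updated value, and put $\psi_t(c)=r_tz_tc+\frac{L_\ell}2z_t^2c^2$. By smoothness, the left side is at most $\sum_t\psi_t(c_t)$. The update is a gradient step on $\psi_t$, so for every real $c$,
\[
\psi_t(c_t)-\psi_t(c)=\frac{(c_t-c)^2-(c_{t+1}-c)^2}{2h}+\frac h2\psi_t'(c_t)^2-\frac{L_\ell}2z_t^2(c_t-c)^2 .
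\]
By construction $\sum_tz_t^2\le Z$, and $hL_\ell Z=1/8$. Hence
\[
\frac h2\psi_t'(c_t)^2\le hz_t^2r_t^2+\frac{L_\ell}8z_t^2c_t^2\le hz_t^2r_t^2+\frac{L_\ell}4z_t^2\big((c_t-c)^2+c^2\big).
\]
The coefficient starts the block at zero, so summing gives
\[
\sum_t\psi_t(c_t)\le c\sum_tr_tz_t+\frac{c^2}h+\frac{\max_tr_t^2}{8L_\ell}.
\]
The minimum over $c$ of the first two terms is $-\frac h4(\sum_tr_tz_t)^2$. This is at most $-Y_k$, because $\sum_tr_tz_t=w_k^\top g_k$ when $\|w_k\|_{V_k}^2\le Z$. The last term is bounded by \eqref{eq:bregman}.
\end{proof}

\begin{lemma}\label{lem:gain}
Use the schedule \eqref{eq:schedule} and any $\Lambda\ge\beta\rho$. Let $P_k$ be the covariance of $w_k$ given the features, and put $s_k=\frac h4g_k^\top P_kg_k$. There is an event $\cE_k$ of probability at least $1-4e^{-\iota}$, determined by the features, on which, for every label sequence,
\[
\E_{\rm coins}Y_k\ge\frac{s_k}2,\qquad \E_{\rm coins}Y_k^2\le3s_k^2,\qquad s_k\ge32\|g_k\|_{N_k^{-1}}^2 .
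\]
\end{lemma}
\begin{proof}
Put $A=\tau_{k-1}\Sigma+\rho I$. Let $\cE_k$ be the event that
\[
P_k\succeq\tfrac12A^{-1},\qquad \tr(P_kA)\le30d,\qquad V_k\preceq4A .
\]
Its probability is bounded by Lemmas~\ref{lem:conc} and \ref{lem:probe}, using $\tau_k\le2\tau_{k-1}$. On this event, $\tr(P_kV_k)\le120d=Z/6$.

Once the data are fixed, $g_k$ and $V_k$ are fixed and $w_k\sim\cN(0,P_k)$. Centered jointly Gaussian variables satisfy $\E[X_1^2X_2^2]\le3\,\E X_1^2\,\E X_2^2$. This gives the second claim. Since $\ind\{S\le Z\}\ge1-S/Z$ for $S\ge0$, it also gives
\[
\E_{\rm coins}Y_k\ge s_k\Big(1-\frac{3\tr(P_kV_k)}Z\Big)\ge\frac{s_k}2 .
\]
Finally, $N_k\succeq\beta A$ by Lemma~\ref{lem:schedule}. Hence $s_k\ge\frac{h\beta}8\|g_k\|^2_{N_k^{-1}}$, and $h\beta/8>32$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The algorithm stores a constant number of vectors and performs a constant number of vector operations per round. This proves the time and memory bounds.

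For $1\le k\le K-2$, Lemma~\ref{lem:schedule} shows that the call \textsc{Solve}$(g_k,\nu_k)$ has $\varkappa\le1+\tau_k/(20\iota)$. Thus
\[
10\iota\varkappa\le10\iota+\tau_k/2\le\tau_{k+1},
\]
and all hypotheses of Lemma~\ref{lem:base} hold. Applying Lemma~\ref{lem:scalar} at the minimizer in \eqref{eq:oglp} gives
\begin{equation}\label{eq:total}
\Reg_T\le\cB_0+\frac{KG^2}{4L_\ell}+\max_{x\in\cX}\cB(x)-\sum_{k=1}^KY_k .
\end{equation}

The reset ensures that $|r_t|\le G+3L_\ell RTD$, so that always
\[
\|g_k\|^2_{N_k^{-1}}\lesssim T^4\big(G^2/L_\ell+L_\ell R^2D^2\big).
\]
By Assumption~\ref{as:coins}, we may average over the coins with the data fixed. Use Lemma~\ref{lem:gain} on $\cE_k$. On its complement, use $Y_k\ge0$ and the last display. This gives
\[
8\,\E\Gamma-\sum_{k=1}^K\E Y_k\le8\sum_{k=1}^K\E\big[\|g_k\|^2_{N_k^{-1}}\ind\{\cE_k^c\}\big]\lesssim\frac{G^2}{L_\ell}+L_\ell R^2D^2 .
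\]
Combining this with \eqref{eq:first}, \eqref{eq:total} and Lemma~\ref{lem:base}, we obtain
\[
\E\,\Reg_T\lesssim\frac{(K+\tau)G^2}{L_\ell}+\beta\tau M^2+\beta\rho D^2 .
\]
The bound on $K$ in Lemma~\ref{lem:schedule} completes the proof.\qed

\section{Worst-case Optimality of the Regret}\label{app:lower}
The lower bound is classical \citep{vovk,gaillard}. We recall the argument to confirm that it holds under our assumptions.

Let $\ell(y,b)=\frac12(y-b)^2$, let $\cX$ be the unit ball, and let each $a_t$ be a uniformly random coordinate vector. Draw the coordinates of $x$ independently with density $r^{-1}\cos^2(\pi s/(2r))$ on $[-r,r]$, where $r=1/(2\sqrt d)$. Let $b_t\in\{-1,1\}$ have mean $a_t^\top x$. Then $R=D=1$, $G=2$, and
\[
\E\,\Reg_T\ge\frac12\sum_{t=1}^T\E(\hat y_t-a_t^\top x)^2 .
\]

For each coordinate, the prior has Fisher information $\pi^2/r^2\le40d$, and each earlier round contributes at most $4/(3d)$. By the van Trees inequality \citep{gill}, the mean-square error is at least the reciprocal of the total information. So every learner has
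\[
\E\,\Reg_T\ge\frac{3d}8\sum_{t=1}^T\frac1{t-1+30d^2}\ge\frac{3d}8\ln\Big(1+\frac T{30d^2}\Big).
\]
This is $\Omega(d\log T)$ for $T\ge d^3$.

\section{Extensions of PCDA}\label{app:ext}
\subsection{Proof of Theorem~\ref{thm:hindsight}}
Let
\[
\bar K=\frac{50\beta(1+\ln T)}{\mu_\ell},\qquad J=\Big\lceil\frac{6d\bar K^3}\delta\Big\rceil,\qquad Q=\Big\lceil96\ln\frac{\bar K}\delta\Big\rceil .
\]
We modify the algorithm in three ways.
\begin{itemize}
\item Use $\tau=30\iota J$ and $\Lambda=J\beta\rho$.
\item Run \textsc{Solve}$(g_k,\nu_k)$ on $J$ consecutive parts of $I_{k+1}$, each of length $\lfloor\tau_{k+1}/J\rfloor$, and average the outputs.
\item Run $Q$ independent probes, each with its own $c$ and $S$. Add the average of their corrections to the base prediction.
\end{itemize}
The cost per round is $\cO(Qd)$, and $K\le\bar K$ by Lemma~\ref{lem:schedule}. If $T\le\tau$, the theorem follows from \eqref{eq:first}. We may therefore assume $J\le T$, which implies $\delta\ge1/T$.

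\emph{The event for the features.} Now $\varkappa\le1+\tau_k/(20\iota J)$, so Lemma~\ref{lem:solve} applies to each part. Write $\hat u_k=S_kg_k$, where the matrix $S_k$ depends only on the features. For a fixed input $g$, the $J$ outputs have the same conditional mean, and their deviations from it are orthogonal. Hence
\[
\E\|S_kg-N_k^{-1}g\|_{N_k}^2\le\frac3J\|g\|^2_{N_k^{-1}} .
\]
Taking $g=N_k^{1/2}e_i$ and summing over $i$ gives $\E\|N_k^{1/2}S_kN_k^{1/2}-I\|_F^2\le3d/J$.

By Markov's inequality and a union bound, all these matrices have norm at most $1/\bar K$, except with probability $\delta/2$. We also require $\cE_k$ and $V_k\succeq\frac{\tau_k}2\Sigma-\rho I$ for all $k\ge1$. These further conditions fail with probability at most $5Te^{-\iota}\le\delta/2$. Fix features that satisfy all the conditions, and fix any labels.

\emph{The base predictions.} We have $\|\xi_k\|_{N_k^{-1}}\le\|g_k\|_{N_k^{-1}}/\bar K$ and $\|\hat u_k\|_{N_k}\le2\|g_k\|_{N_k^{-1}}$. Put $v=x-x_k$. For $k\le K-2$,
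\begin{align*}
-\phi_k(x)&\le-\frac{\mu_\ell\tau_k}{16}\|v\|_\Sigma^2+\frac{\mu_\ell\rho}4\|v\|^2+\|g_k\|^2_{N_k^{-1}}+\frac{\|v\|^2_{N_k}}{4\bar K^2}\\
&\le\|g_k\|^2_{N_k^{-1}}+\frac{\Lambda\|v\|^2}{2\bar K^2}.
\end{align*}
Here we used $\nu_k\le2\beta\tau_k$, $\bar K^2\ge8\beta/\mu_\ell$ and $\mu_\ell\rho\le\Lambda/\bar K^2$. The final bound also holds for the last two blocks, where $\xi_k=0$.

Resets only decrease the norm, so $\Lambda\|x_k\|^2\le(\sum_j\|\hat u_j\|_{N_j})^2\le4K\Gamma$. Hence $-\sum_k\phi_k(x)\le5\Gamma+\Lambda D^2$. By \eqref{eq:pathwise},
\[
\max_{x\in\cX}\cB(x)\le\nu_0M^2+2\Lambda D^2+7\Gamma .
\]

\emph{The probes.} By convexity of the loss, \eqref{eq:total} holds with $Y_k$ replaced by the average $\bar Y_k$ of $Q$ independent copies. For nonnegative i.i.d.\ variables, $\Pr(\bar Y\le\E Y-r)\le\exp(-Qr^2/(2\E Y^2))$ \citep{maurer}. If $s_k>0$, take $r=s_k/4$. Lemma~\ref{lem:gain} then gives
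\[
\bar Y_k\ge s_k/4\ge8\|g_k\|^2_{N_k^{-1}}
\]
except with probability $e^{-Q/96}\le\delta/\bar K$. If $s_k=0$, this inequality is immediate. So $\sum_k\bar Y_k\ge8\Gamma$ with probability at least $1-\delta$, and in that case
\[
\Reg_T\le\cB_0+\frac{\bar KG^2}{4L_\ell}+\beta\tau M^2+2J\beta\rho D^2 .
\]
The theorem follows from \eqref{eq:first} and $J\lesssim\alpha^3d^4\iota^3/\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}
Remove the probe and predict $a_t^\top x_k$. Use blocks of constant length $\tau$, with the last one cut at $T$. Keep the recursion for $\nu_k$, and set
\begin{gather*}
\tau=\big\lceil20\iota\big(\tilde\kappa+(\tilde\kappa T)^{1/3}\big)\big\rceil,\qquad \nu_{-1}=\nu_0=256L_\ell\tau,\qquad \chi=2\tilde\kappa,\\
\Lambda=L_\ell\rho+\frac{400\iota^2\tilde\kappa(\nu_0+\mu_\ell T)R^2}{\tau^2}.
\end{gather*}
Then $\Lambda\lesssim L_\ell\tau R^2$. The learner is deterministic, so labels that depend on its predictions are still adapted to $(\cF_t)$.

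Almost surely $a_t$ lies in the range of $\Sigma$, and so $\|a_t\|_{N^{-1}}^2\le\tilde\kappa/\nu$. Therefore
\[
\E_{s-1}[\hat N_sN^{-1}\hat N_s]\preceq N+\nu^2\,\E_{s-1}\big[\|a_s\|^2_{N^{-1}}a_sa_s^\top\big]\preceq(1+\tilde\kappa)N,
\]
which shows that $\chi$ is admissible. Every call to \textsc{Solve} has $\varkappa\le1+\tau^2/(400\iota^2\tilde\kappa)$, and hence $100\iota^2\varkappa\chi\le\tau^2$. Thus Lemma~\ref{lem:base} applies.

It remains to bound $\Gamma$ directly. For $t\in I_k$, the Cauchy--Schwarz inequality gives
\[
\big\|\E[r_ta_t\mid\cF_{t-1}]\big\|^2_{N_k^{-1}}\le\E[r_t^2\mid\cF_{t-1}]/\nu_k .
\]
Splitting $g_k$ into these conditional means and a martingale, we obtain
\[
\E\|g_k\|_{N_k^{-1}}^2\le\frac{2(\tau+\tilde\kappa)}{\nu_k}\sum_{t\in I_k}\E r_t^2\le\frac{4\tau}{\nu_k}\sum_{t\in I_k}\E r_t^2 .
\]
For $t\in I_k$, we have both $\nu_k\ge256L_\ell\tau$ and $\nu_k\ge\nu_0+\mu_\ell\tau(k-2)/16\ge\mu_\ell t/16$. Apply \eqref{eq:bregman} at the minimizer $x^*$ in \eqref{eq:oglp}:
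\[
8\,\E\Gamma\le\frac{1024\,\tau G^2(1+\ln T)}{\mu_\ell}+\frac12\E\sum_{t\notin I_0}\Delta_t(x^*).
\]
Finally, $\Reg_T\le\cB_0+\cB(x^*)-\frac12\sum_{t\notin I_0}\Delta_t(x^*)$. Lemma~\ref{lem:base} and \eqref{eq:first} give
\[
\E\,\Reg_T\lesssim\tau\Big(\frac{G^2\log T}{\mu_\ell}+L_\ell R^2D^2\Big),
\]
which proves the theorem.\qed

\end{document}
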